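\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asp}[thm]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nf}[1]{\Vert #1\Vert_{\mathrm F}}
\newcommand{\no}[1]{\Vert #1\Vert_{\Omega}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Non-convex Euclidean Distance Geometry with Adversarial Outliers:\\ Linear Convergence from Every Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
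\maketitle

\begin{abstract}
The Euclidean distance geometry (EDG) problem asks for a configuration of $n$ points in $\R^r$, given some of their pairwise distances. Smith, Cai and Tasissa proved that a Riemannian method solves it from exact random distances, after a specially constructed initialization and with a sample size that grows with the condition number. We prove a recovery guarantee that needs neither exact data nor an initialization. Suppose that $m\geq C\nu rn(r+\log n)$ distances of a $\nu$-incoherent configuration are sampled at random. An adversary who sees the sample may replace a fraction $c/(\nu r)$ of the distances at every point by arbitrary values, and may add noise to the rest. We give a non-convex method on configurations in $\R^{r+2}$ that, from every starting point, halves the expected error in each iteration until it reaches the noise level. An iteration costs $m\cdot\mathrm{poly}(\nu r\log n)$ operations, and no bound involves the condition number. The fraction of outliers is optimal up to a constant, and so is the sample size when $r=O(\log n)$ and $\nu r\le\sqrt n$. We also show that the outliers create no spurious local minima of the least trimmed squares objective. The analysis rests on a restricted isometry property that holds for all configurations at once, however far they are from the ground truth.
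\end{abstract}

\section{Introduction}

Distances are often easier to measure than positions. A sensor can time a signal sent to a neighbor, and a nuclear magnetic resonance experiment reports on pairs of atoms. Such data is incomplete, and part of it is usually wrong. A signal that arrives by reflection, or a spectral peak assigned to the wrong pair, gives a value unrelated to the true distance. Reconstructing the points from partial distance data is the Euclidean distance geometry (EDG) problem.

Let $p_1,\dots,p_n\in\R^r$ be the unknown points, translated to have mean zero, and let $P\in\R^{n\times r}$ have them as rows. The Gram matrix $X=PP^\top$ determines the points up to an orthogonal map. We observe the squared distances $D_{ij}=|p_i-p_j|^2$ on a random set of about $m$ pairs, and we wish to recover $X$. Write $\nu$ for the incoherence of $X$ and $\kappa$ for its condition number.

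Smith, Cai and Tasissa \cite{SCT} gave a non-convex method with a global guarantee. Their Riemannian iteration converges linearly in a small neighborhood of $X$, which a resampling procedure reaches when
\[
m\gtrsim\max\{\nu^2,\kappa^4\mu_1^2\}\,\kappa^2r^2n\log^2n
\]
\cite[Theorem 5.9]{SCT}. Here $\mu_1$ is a second incoherence parameter. Li and Sun \cite{LS} later avoided resampling by using a projected method. Both guarantees assume exact distances and start from a spectral estimate, which a single large outlier can destroy. This paper removes both requirements and lowers the sample size, as Table~\ref{tab} shows.

\begin{table}[ht]
\centering
\caption{Global guarantees for non-convex EDG methods under uniform sampling.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Order of the sample size & Starting point & Fraction of outliers\\
\midrule
\cite{SCT} & $\max\{\nu^2,\kappa^4\mu_1^2\}\kappa^2r^2n\log^2n$ & spectral, then resampled & none\\
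\cite{LS} & $\nu^2\kappa^2r^3n\log n$ & spectral & none\\
Theorem~\ref{thm:main} & $\nu rn(r+\log n)$ & arbitrary & $c/(\nu r)$ at every point\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{enumerate}
\item \textbf{Robust recovery from every initialization:} We construct a method that converges linearly from any starting point, in time nearly linear in $n$ for fixed $\nu r$. It tolerates an optimal fraction of outliers, which may be chosen after the sample is drawn (Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}).
\item \textbf{A benign landscape under corruption:} With two extra dimensions, every local minimizer of the least trimmed squares objective agrees with the ground truth up to the noise level (Theorem~\ref{thm:land}).
\item \textbf{A global restricted isometry property:} Sampling preserves the distance error of every configuration in every dimension, and no sparse set of pairs carries much of that error (Theorem~\ref{thm:rip}). The iterates therefore never have to be kept incoherent.
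\end{enumerate}

\subsection{Notation}
The rows of a matrix $Y$ are $y_1,\dots,y_n$, and likewise for other letters. We write $|\cdot|$ for the Euclidean norm, $\Vert\cdot\Vert$ and $\nf{\cdot}$ for the operator and Frobenius norms, and $\odot$ for the entrywise product. We set $\Vert V\Vert_4=(n\sum_i|v_i|^4)^{1/4}$. Sums over $i,j$ run over all ordered pairs. A set $S$ of unordered pairs has \emph{degree at most $s$} if each index lies in at most $s$ of its pairs. The map $\cP_S$ sets the entries outside $S$ to zero. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Throughout, $\chi=\nu r\geq1$.

\subsection{Organization}
Section~\ref{sec:back} introduces the error measure and the objective, and Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:alg} describes the method. Section~\ref{sec:th} states the results with proof sketches, and Section~\ref{sec:con} lists what remains open. Complete proofs are in the appendices.

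\section{Background}\label{sec:back}

\subsection{Distances and Gram Matrices}
A configuration is a matrix $Y\in\R^{n\times k}$, and $D(Y)_{ij}=|y_i-y_j|^2$. We measure its error by
\[
B=\tfrac12\big(D-D(Y)\big),\qquad d=\nf{B}.
\]
Suppose that $Y$ is centered, and put $H=YY^\top-X$ and $h=\diag(H)$. Since $H\one=0$,
\begin{equation}\label{eq:B}
B=H-\tfrac12(h\one^\top+\one h^\top),\qquad d^2=\nf{H}^2+\tfrac n2|h|^2+\tfrac12(\one^\top h)^2 .
\end{equation}
In particular $d$ bounds the error in the Gram matrix.

\subsection{The Sampled Squared Stress}
Each of the $L=\binom n2$ pairs belongs to $\Omega$ independently with probability $p$, and $m=pL$. Let $\omega_{ij}=\omega_{ji}$ be the indicator of $\Omega$, with $\omega_{ii}=0$. For $n\times n$ matrices define
\[
\ip{A,A'}_\Omega=\frac1p\sum_{i,j}\omega_{ij}A_{ij}A'_{ij},\qquad \no{A}^2=\ip{A,A}_\Omega .
\]
Given symmetric data $\tilde D$ on $\Omega$, the squared stress is
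\[
f(Y)=\no{E}^2,\qquad E=\tfrac12\big(\tilde D-D(Y)\big).
\]
For exact data this is a multiple of the restricted frame objective of \cite{SCT}, evaluated at $YY^\top$. The size of the data error is $\eta=\no{E-B}=\frac12\no{\tilde D-D}$, which does not depend on $Y$. For any direction $V$,
\begin{equation}\label{eq:exp}
f(Y+V)=\no{E+\cL_V+\cK_V}^2,\qquad (\cL_V)_{ij}=-\ip{y_i-y_j,v_i-v_j},\qquad (\cK_V)_{ij}=-\tfrac12|v_i-v_j|^2 .
\end{equation}

\section{Related Work}\label{sec:rel}

\subsection{Euclidean Distance Geometry Algorithms}
The closest results are those of \cite{SCT,LS} described above. Tasissa and Lai \cite{TL} analyzed a convex program with $O(\nu rn\log^2n)$ distances, under a stronger notion of incoherence. Ghosh, Tasissa and K\"ummerle \cite{GTK} proved local convergence of a reweighted least squares method with $O(\nu rn\log n)$ distances. The sequel \cite{SCT2} to \cite{SCT} also relies on a local basin and a spectral initialization. Kundu, Tasissa and Cai \cite{KTC} treat outliers under a structured sampling scheme based on anchor points.

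\subsection{Matrix Completion and Robust Estimation}
For exact entries, non-convex matrix completion is now known to succeed with a sample size linear in the rank \cite{CLY,Har}. Outliers are treated in \cite{YPCC,CGJ}. In particular, \cite{CGJ} tolerates a fraction of order $1/(\nu r)$, fixed before sampling, with a sample size quadratic in $\nu r$. These results do not apply to $D$ under our hypothesis, because $D$ need not inherit the incoherence of $X$. For example, if $p_1=0$ and all other points lie on the unit sphere, then the column space of $D$ contains the coordinate vector $e_1$.

Our method borrows several tools. Least trimmed squares is due to Rousseeuw \cite{Rou}, and alternating between trimming and fitting was analyzed for regression in \cite{BJK}. The gradient step is a version of scaled gradient descent \cite{TMC,ZFZ} with a separate damping for each point. The filter follows the trace potential arguments of robust mean estimation \cite{DHL,DKKLT}. Controlling sampled products through a spectral gap, as in \eqref{eq:mix}, follows \cite{BJ}.

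\subsection{Overparameterization}
The experiments in \cite{SCT} improve when the rank is overestimated. Criscitiello, McRae, Rebjock and Boumal \cite{CMRB} showed that extra dimensions remove the spurious local minima of the squared stress when all distances are known exactly. In that setting Criscitiello \cite{Cri} lowered the dimension to $2r+2$, and Yan and Zhao \cite{YZ} lowered it to $r+1$. For complete and exact data, Theorem~\ref{thm:land} is thus weaker than \cite{YZ}. We use a second extra dimension to obtain a uniform margin, which survives sampling and corruption and gives a rate. A benign landscape for fully observed robust PCA, at a corruption level depending on $\kappa$, appears in \cite{GJZ}.

Building descent directions from a least squares residual is an idea from \cite{CMRB,McR}. Projecting them orthogonally to each row comes from work on synchronization \cite{MMMO}. Inequality \eqref{eq:budget} is a relative of an estimate of Zhang \cite{Zha}.

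\section{The Trimmed Descent Approach to EDG}\label{sec:alg}

Let $\hat D$ be the observed data, and let the integer $s$ bound the number of outliers at each point. Algorithm~\ref{alg:main} replaces the most suspicious observations by the current distances, and then reduces the squared stress. The absolute constants $C_1$ and $c_1$ below are fixed in Appendix~\ref{app:conv}.

\begin{algorithm}[ht]
\caption{Trimmed Descent}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialization:} any $Y_0\in\R^{n\times(r+2)}$
\FOR{$l=0,1,\dots$}
\STATE 1. Start from $S=\emptyset$ and scan $\Omega$ in decreasing order of $|\hat D_{ij}-D(Y_l)_{ij}|$. Add a pair to $S$ if each of its two points lies in fewer than $2s$ pairs of $S$.
\STATE 2. Let $f$ be the squared stress for the data $\tilde D=D(Y_l)$ on $S$ and $\tilde D=\hat D$ on $\Omega\setminus S$.
\STATE 3. Obtain $Y_{l+1}$ from $Y_l$ by applying \texttt{descend} $\lceil C_1\chi^{10}\log^2n\rceil$ times.
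\ENDFOR
\end{algorithmic}
\end{algorithm}

The routine \texttt{descend} first puts $Y$ in \emph{normal position}: it is centered and rotated so that $Y^\top Y$ is diagonal, with entries $\sigma_1\geq\dots\geq\sigma_{r+2}$. It then tries two kinds of direction. The first is the scaled gradient direction
\begin{equation}\label{eq:grad}
V_{\rm g}=\operatorname*{arg\,min}_V\ \ip{\nabla f(Y),V}+\chi\nf{YV^\top}^2+\chi^2\Vert V\Vert_4^4 .
\end{equation}
This problem separates over rows. Row $i$ solves $(2\chi Y^\top Y+\lambda_iI)v_i=-\nabla_if(Y)$ with $\lambda_i=4\chi^2n|v_i|^2$, which is a monotone scalar equation for $\lambda_i$.

Directions of the second kind escape saddle points. For $q\in\{2,3\}$, let $W$ consist of the last $q$ columns of $Y$. Choose unit vectors $\hat w_i\in\R^q$ with $w_i=|w_i|\hat w_i$, and put
\[
O_i=I_q-\hat w_i\hat w_i^\top,\qquad \Theta_{ij}=1-\ip{\hat w_i,\hat w_j}^2 .
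\]
For $\phi\in\R^n$ and $1\le g\le q$, let $V_{q,g}(\phi)$ have rows $(0,\phi_iO_ie_g)$. Define a symmetric matrix $Q_q$, supported on $\Omega$ and the diagonal, by
\begin{equation}\label{eq:Q}
\phi^\top Q_q\phi=\frac1p\sum_{i,j}\omega_{ij}\Big[\Theta_{ij}|\phi_jw_i-\phi_iw_j|^2-E_{ij}\big((q-1)(\phi_i-\phi_j)^2+2\Theta_{ij}\phi_i\phi_j\big)\Big].
\end{equation}
Lemma~\ref{lem:hess} shows that this form sums the curvature of $f$ along the directions $V_{q,g}(\phi)$.

\begin{algorithm}[ht]
\caption{\texttt{descend}}
\begin{algorithmic}
\STATE 1. Put $Y$ in normal position.
\STATE 2. List $V_{\rm g}$ and all $V_{q,g}(\phi)$ with $q\in\{2,3\}$, $g\le q$ and $\phi\in\texttt{filter}(Q_q,c_1/\chi)$.
\STATE \textbf{Output:} the point $Y+tV$ with the smallest value of $f$, over $t\in\R$ and $V$ in the list
\end{algorithmic}
\end{algorithm}

The lowest eigenvector of $Q_q$ may be concentrated on a few points, in which case a step along it gains little. The routine \texttt{filter} runs the power method and repeatedly discards the coordinates on which the result concentrates. It stops early if $Q$ or $\Xi$ vanishes, or if no coordinate remains.

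\begin{algorithm}[ht]
\caption{\texttt{filter}$(Q,\delta)$}
\begin{algorithmic}
\STATE \textbf{Set} $t=\lceil3\delta^{-1}\log(64n/\delta)\rceil$, $J=\lceil2^{13}t/\delta^2\rceil$, $K=256J/\delta^4$, $\ell=\lceil16\log(8nJ)\rceil$.
\STATE Scale $Q$ so that $\rho_i=\sum_j|Q_{ij}|$ satisfies $|\rho|=1$. Let $\mathcal I=\{i:\rho_i>0\}$.
\FOR{$J$ rounds}
\STATE 1. $A=I-\big(Q_{ij}/\sqrt{\rho_i\rho_j}\big)_{i,j\in\mathcal I}$
\STATE 2. $\Xi=A^tG$, for a fresh standard Gaussian matrix $G$ with $\ell$ columns; rescale so that $\nf{\Xi}=1$.
\STATE 3. Remove from $\mathcal I$ every $i$ whose row of $\Xi$ satisfies $|\xi_i|^2>K\rho_i^2$.
\STATE 4. Record the $\ell$ columns of the matrix with rows $\xi_i/\sqrt{\rho_i}$ for $i\in\mathcal I$ and zero rows elsewhere.
\ENDFOR
\STATE \textbf{Output:} all recorded vectors
\end{algorithmic}
\end{algorithm}

We count operations in exact real arithmetic, and we treat scalar equations and eigendecompositions of order $r+2$ as solved exactly. For $\delta=c_1/\chi$ and $\chi\le n$ we have $t=O(\chi\log n)$, $J=O(\chi^3\log n)$, $K=O(\chi^7\log n)$ and $\ell=O(\log n)$. In the regime of Theorem~\ref{thm:main}, the $Jt\ell$ sparse products dominate the cost of \texttt{descend}. One iteration of Algorithm~\ref{alg:main} therefore takes $O(m\chi^{14}\log^5n)$ operations.

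\section{Theoretical Analysis}\label{sec:th}

We make one assumption on the points and one on the data. The first follows from \cite[Assumption 5.1]{SCT}.

\begin{asp}[Incoherence]\label{asp:inc}
The matrix $X$ has rank $r$. Every row of an orthonormal basis $U\in\R^{n\times r}$ of its column space has squared norm at most $\nu r/n$.
\end{asp}

\begin{asp}[Outliers and noise]\label{asp:data}
There are a set $S^\star\subset\Omega$ of degree at most $s$ and a symmetric matrix $N$ such that $\hat D=D+N$ on $\Omega\setminus S^\star$. The values of $\hat D$ on $S^\star$ are arbitrary. These values, the set $S^\star$ and the noise $N$ may all depend on $P$ and $\Omega$.
\end{asp}

Assumption~\ref{asp:inc} is in force from now on. The restricted isometry property (RIP) in \cite{SCT} concerns the tangent space at $X$, so it gives information only near $X$. The following version has no such restriction.

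\begin{thm}[Global RIP]\label{thm:rip}
Let $0<\eps\le1$, $\beta\geq1$ and $m\geq C\eps^{-4}\nu rn(r+\beta\log n)$. With probability at least $1-n^{-\beta}$, the following holds for every configuration $Y$ in every dimension, every $s$, and every $S\subset\Omega$ of degree at most $s$:
\[
\big|\no{B}^2-\nf{B}^2\big|\le21\eps\nf{B}^2,\qquad \no{\cP_SB}^2\le\frac{16\nu rs}{np}\nf{B}^2 .
\]
\end{thm}
\begin{proof}[Proof sketch]
The matrix $B$ is the sum of a tangent part and a positive semi-definite part. Its diagonal vanishes, so the tangent part controls the diagonal of the other part, and hence all of its entries. The cross term is bounded by cutting the spectrum at a different level in each column. See Appendix~\ref{app:rip}.
\end{proof}

We now state the main result. A point has about $np$ observed distances, so $s/(np)$ is the fraction of outliers.

\begin{thm}[Recovery Guarantee]\label{thm:main}
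There are absolute constants $C,c>0$ with the following property. Let $\beta\geq1$ and
\begin{equation}\label{eq:hyp}
m\geq C\nu rn(r+\beta\log n),\qquad s\le c\,\frac{np}{\nu r}.
\end{equation}
With probability at least $1-n^{-\beta}$ over $\Omega$, for all data satisfying Assumption~\ref{asp:data} and every $Y_0\in\R^{n\times(r+2)}$, the iterates of Algorithm~\ref{alg:main} satisfy
\[
\E\nf{D(Y_l)-D}\le2^{-l}\nf{D(Y_0)-D}+C\no{N}\qquad\text{for all }l\geq0 .
\]
The expectation is over the Gaussian draws in \texttt{filter}. The centered Gram matrix $X_l$ of $Y_l$ satisfies $\nf{X_l-X}\le\frac12\nf{D(Y_l)-D}$. If $N=0$, then $\nf{X_l-X}=O((2/3)^l)$ almost surely.
\end{thm}
\begin{proof}[Proof sketch]
By Theorem~\ref{thm:rip}, trimming turns outliers of any size into a data error $\eta$ that is a small multiple of the current error $d$, plus the noise. While $d$ is large compared with $\eta$, either the gradient of $f$ or one of the forms $Q_q$ offers descent of order $d^2$. The routine \texttt{descend} realizes a $1/\mathrm{poly}(\chi\log n)$ share of it. See Appendices~\ref{app:dir} and~\ref{app:conv}.
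\end{proof}

The same estimates describe the least trimmed squares objective
\[
F_s(Y)=\min_S\sum_{\{i,j\}\in\Omega\setminus S}\big(|y_i-y_j|^2-\hat D_{ij}\big)^2,
\]
where $S$ ranges over the subsets of $\Omega$ of degree at most $s$.

\begin{thm}[No Spurious Local Minima]\label{thm:land}
Assume \eqref{eq:hyp}. With probability at least $1-n^{-\beta}$, for all data satisfying Assumption~\ref{asp:data}, every local minimizer $Y$ of $F_s$ on $\R^{n\times(r+2)}$ satisfies $\nf{D(Y)-D}\le C\no{N}$. If $N=0$, then every local minimizer is congruent to $P$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\begin{remark}
The theorems also cover the model of \cite{SCT}, in which $m\le L$ pairs are drawn with replacement. By the bounded differences inequality, the number $m'$ of distinct pairs is at least $m/2$ with probability at least $1-e^{-m/30}$. Given $m'$, these pairs follow our model with $p=m'/L$, conditioned on an event of probability at least $1/(L+1)$. After doubling $C$, the failure probability is at most $n^{2-\beta}+e^{-m/30}$.
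\end{remark}

\subsection{Optimality}
The next result shows that the bound on $s$ in \eqref{eq:hyp} cannot be improved by more than a constant, by any method. The same holds for $m$ when $r=O(\log n)$ and $\nu r\le\sqrt n$.

\begin{prop}[Lower Bounds]\label{prop:lower}
Let $n\geq10$ and $\nu\geq1$, and let $n/(\nu r)$ be an even integer. There are a $\nu$-incoherent configuration $P$ and a family of $2\nu$-incoherent configurations $P'$, each with $D(P')\neq D$, such that:
\begin{enumerate}
\item[(a)] for each $P'$, with probability at least $0.9$, the matrices $D(P')$ and $D$ agree on $\Omega$ outside a set of degree at most $10np/(\nu r)$;
\item[(b)] if $np\le\frac12\nu r\log(n/(\nu r))$, then with probability tending to one as $n/(\nu r)\to\infty$, some $D(P')$ agrees with $D$ on all of $\Omega$.
\end{enumerate}
\end{prop}
\begin{proof}
Write $n/(\nu r)=2k$. Place $k$ points at each of $\pm e_1,\dots,\pm e_r$, and the remaining points at the origin. The rows of $U$ have squared norm at most $1/(2k)=\nu r/n$. To obtain $P'$, negate one of the $2k$ nonzero points on the first axis and recenter. The columns stay orthogonal. The entries of the first column shift by $2/n$ in absolute value, and its squared norm becomes $2k-4/n$. Hence $P'$ is $2\nu$-incoherent.

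Only the distances from the negated point to the other $2k-1$ nonzero points on that axis change. The expected number of these in $\Omega$ is less than $np/(\nu r)$, so Markov's inequality gives (a). In case (b), the graph that $\Omega$ induces on the $2k$ points has edge probability at most $\log(2k)/(4k)$. It therefore has an isolated vertex with probability tending to one, and we negate that point.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}
We have shown that a non-convex method recovers an incoherent configuration from any starting point, at a linear rate that is independent of the condition number, while tolerating an optimal fraction of adversarial outliers. The guarantee is for Algorithm~\ref{alg:main}, and we make no new claim about the convergence of the two iterations in \cite{SCT}. The constants and the power of $\nu r$ in the running time are large. We have not tried to optimize them, and we report no numerical experiments.

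We do not know whether the term $\nu r^2n$ in the sample size, which matters only when $r\gg\log n$, can be removed. It would also be useful to know whether one extra dimension suffices at the optimal fraction of outliers, and to treat sampling that favors short distances.

\appendix
\section{Properties of the Error Matrix and Concentration Inequalities}

Let $\bar U=[n^{-1/2}\one,\,U]$, with rows $u_i$. Put $\Pi=\bar U\bar U^\top$ and $\pi_i=|u_i|^2$. Then $1/n\le\pi_i\le2\chi/n$ and $\sum_i\pi_i=r+1$. For $G\succeq0$ define
\[
[G]=\max\Big\{\nf{G},\ \Big(\sum_iG_{ii}^2/\pi_i\Big)^{1/2}\Big\},\qquad\text{so that}\qquad n\sum_iG_{ii}^2\le2\chi[G]^2 .
\]

\begin{lem}[Structure of the Error]\label{lem:cone}
For every configuration $Y$ we have $B=T+M$, where $T=\bar UA^\top+A\bar U^\top$ and $M=(I-\Pi)YY^\top(I-\Pi)$ satisfy
\[
\nf{A}^2\le d^2/2,\qquad [M]\le\sqrt2\,d,\qquad |B_{ij}|\le2\big(\sqrt{\pi_i}\,|a_j|+\sqrt{\pi_j}\,|a_i|\big).
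\]
\end{lem}
\begin{proof}
We may assume that $Y$ is centered. By \eqref{eq:B}, $(I-\Pi)B(I-\Pi)=M$. The remainder $T=B-M$ is orthogonal to $M$ and has the stated form with $A=(I-\frac12\Pi)B\bar U$. As $\bar U^\top A$ is symmetric, $d^2\geq\nf{T}^2=2\nf{A}^2+2\nf{\bar U^\top A}^2$.

Since $B_{ii}=0$, we have $M_{ii}=-T_{ii}\le2\sqrt{\pi_i}|a_i|$, which gives the bound on $[M]$. By the arithmetic-geometric mean inequality, $|M_{ij}|\le\sqrt{M_{ii}M_{jj}}\le\sqrt{\pi_i}|a_j|+\sqrt{\pi_j}|a_i|$. The same quantity bounds $|T_{ij}|$.
\end{proof}

We use two published inequalities.
\begin{itemize}
\item \cite[Theorem 1.4]{Tro}: Consider independent centered symmetric $k\times k$ matrices of norm at most $b$, whose second moments have a sum of norm at most $v$. The norm of their sum exceeds $t$ with probability at most $2k\exp(-t^2/(2v+2bt/3))$.
\item \cite[Corollary 3.12 and Remark 3.13]{BvH}: Consider a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $b$. Suppose the variances in each row sum to at most $v$. Its norm exceeds $C\sqrt v+t$ with probability at most $n\exp(-t^2/(Cb^2))$.
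\end{itemize}
Put $\Delta_{ij}=\omega_{ij}/p-1$. We call $\Omega$ \emph{$\eps$-regular} if
\begin{equation}\label{eq:reg}
\max_j\Big\Vert\sum_i\Delta_{ij}u_iu_i^\top\Big\Vert\le\eps\qquad\text{and}\qquad\big\Vert(\sqrt{\pi_i\pi_j}\,\Delta_{ij})_{i,j}\big\Vert\le\eps^2 .
\end{equation}

\begin{lem}[Regularity]\label{lem:reg}
Under the hypotheses of Theorem~\ref{thm:rip}, $\Omega$ is $\eps$-regular with probability at least $1-n^{-\beta}$.
\end{lem}
\begin{proof}
We have $np\geq C\eps^{-4}\chi(r+\beta\log n)$. The terms with $i=j$ contribute at most $2\chi/n\le\eps^2/2$ to either norm. For the other terms of the first norm, apply the first inequality with $b=v=2\chi/(np)$ and $t=\eps/2$, and take a union bound over $j$. For the second norm, apply the second inequality with $b=2\chi/(np)$, $v=2\chi(r+1)/(np)$ and $t=\eps^2/4$.
\end{proof}

No other property of $\Omega$ is used below. We record three consequences of \eqref{eq:reg}. The first condition gives $p^{-1}\sum_i\omega_{ij}u_iu_i^\top\preceq2I$. Since the first coordinate of each $u_i$ is $n^{-1/2}$, it follows that
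\begin{equation}\label{eq:deg}
\frac1p\sum_i\omega_{ij}\le2n\quad\text{for all }j,\qquad \no{\bar UA^\top}^2\le2\nf{A}^2\quad\text{for all }A .
\end{equation}
The second condition, applied to each coordinate, gives for all vectors $x_i,x'_j$ in a Euclidean space
\begin{equation}\label{eq:mix}
\Big|\sum_{i,j}\Delta_{ij}\ip{x_i,x'_j}\Big|\le\eps^2\Big(\sum_i\frac{|x_i|^2}{\pi_i}\Big)^{1/2}\Big(\sum_j\frac{|x'_j|^2}{\pi_j}\Big)^{1/2}.
\end{equation}

\section{Restricted Isometry Results}\label{app:rip}

Write $\cE(A,A')=\ip{A,A'}_\Omega-\ip{A,A'}=\sum_{i,j}\Delta_{ij}A_{ij}A'_{ij}$.

\begin{lem}[Sampling Errors]\label{lem:err}
Let $\Omega$ be $\eps$-regular, with $\eps\le1$. For every configuration $Y$ and all $G,G'\succeq0$,
\[
|\cE(G,G')|\le\eps^2[G][G'],\qquad|\cE(B,G)|\le8\eps d\,[G],\qquad|\cE(B,B)|\le21\eps d^2 .
\]
\end{lem}
\begin{proof}
Write $G_{ij}=\ip{g_i,g_j}$ and $G'_{ij}=\ip{g'_i,g'_j}$. The first bound follows from \eqref{eq:mix} with $x_i=x'_i=g_i\otimes g'_i$ and the Cauchy--Schwarz inequality.

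Take $T,M,A$ from Lemma~\ref{lem:cone}. The main step is to bound $\cE(T,G)=2\cE(\bar UA^\top,G)$. Let $G_{ij}=\sum_k\lambda_k\psi_{ik}\psi_{jk}$ be the spectral decomposition, and set $\tau_j=\eps^2G_{jj}/\pi_j$. Split $G=G^++G^-$, where $G^+_{ij}$ collects the terms with $\lambda_k>\tau_j$ and $G^-_{ij}$ collects the others. These two matrices need not be symmetric.

For $G^+$, apply \eqref{eq:mix} with
\[
x_i=u_i\otimes(\lambda_k\psi_{ik})_k,\qquad x'_j=a_j\otimes\big(\psi_{jk}1_{\{\lambda_k>\tau_j\}}\big)_k .
\]
We have $\sum_i|x_i|^2/\pi_i=\nf{G}^2$. Also $\sum_{k:\lambda_k>\tau_j}\psi_{jk}^2\le G_{jj}/\tau_j=\pi_j/\eps^2$, and this sum vanishes if $G_{jj}=0$. Hence $|\cE(\bar UA^\top,G^+)|\le\eps\nf{A}[G]$.

For $G^-$, orthonormality of the eigenvectors gives
\[
\nf{G^-}^2=\sum_j\sum_{k:\lambda_k\le\tau_j}\lambda_k^2\psi_{jk}^2\le\sum_j\tau_jG_{jj}\le\eps^2[G]^2 .
\]
Take $g_i=(\sqrt{\lambda_k}\psi_{ik})_k$. Then $G^-_{ij}=\ip{g_i,g_j^-}$, where $g_j^-$ is $g_j$ with some coordinates set to zero. So \eqref{eq:mix} with $x_i=g_i\otimes g_i$ and $x'_j=g_j^-\otimes g_j^-$ gives $\no{G^-}^2\le2\eps^2[G]^2$. By \eqref{eq:deg},
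\[
|\cE(\bar UA^\top,G^-)|\le\no{\bar UA^\top}\no{G^-}+\nf{A}\nf{G^-}\le3\eps\nf{A}[G].
\]
Altogether $|\cE(T,G)|\le8\eps\nf{A}[G]\le6\eps d[G]$. Adding $|\cE(M,G)|\le\sqrt2\eps^2d[G]$ proves the second bound.

Finally, \eqref{eq:reg} and \eqref{eq:mix} give
\[
|\cE(T,T)|=2\Big|\sum_{i,j}\Delta_{ij}\ip{u_i,a_j}^2+\sum_{i,j}\Delta_{ij}\ip{u_i\otimes a_i,a_j\otimes u_j}\Big|\le2(\eps+\eps^2)\nf{A}^2\le2\eps d^2 .
\]
Adding $2|\cE(T,M)|\le12\sqrt2\eps d^2$ and $|\cE(M,M)|\le2\eps^2d^2$ proves the third bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rip}}
The first claim follows from Lemmas~\ref{lem:reg} and~\ref{lem:err}. For the second, Lemma~\ref{lem:cone} gives $B_{ij}^2\le16\chi(|a_i|^2+|a_j|^2)/n$. Summing over the ordered pairs in $S$ gives at most $32\chi s\nf{A}^2/n\le16\chi sd^2/n$. Divide by $p$.\qed

\section{Existence of Descent Directions}\label{app:dir}

In this appendix $Y\in\R^{n\times(r+2)}$ is in normal position.

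\begin{lem}[Curvature]\label{lem:hess}
For $q\in\{2,3\}$ and $V_g=V_{q,g}(\phi)$,
\[
\sum_{g=1}^q\Big(\frac{f(Y+V_g)+f(Y-V_g)}2-f(Y)\Big)=\phi^\top Q_q\phi+\sum_{g=1}^q\no{\cK_{V_g}}^2 .
\]
\end{lem}
\begin{proof}
By \eqref{eq:exp}, the $g$-th term equals $2\ip{E,\cK_{V_g}}_\Omega+\no{\cL_{V_g}}^2+\no{\cK_{V_g}}^2$. From $\Tr(O_iO_j)=q-1-\Theta_{ij}$ we get
\[
-2\sum_g(\cK_{V_g})_{ij}=(q-1)(\phi_i-\phi_j)^2+2\Theta_{ij}\phi_i\phi_j .
\]
Moreover $O_iw_i=0$, $|O_jw_i|^2=\Theta_{ij}|w_i|^2$ and $\ip{O_jw_i,O_iw_j}=-\Theta_{ij}\ip{w_i,w_j}$. Therefore
\[
\sum_g(\cL_{V_g})_{ij}^2=|\phi_jO_jw_i+\phi_iO_iw_j|^2=\Theta_{ij}|\phi_jw_i-\phi_iw_j|^2 .\qedhere
\]
\end{proof}

Let $R\in\R^{(r+2)\times r}$ minimize $\nf{P-YR}$ subject to $\Vert R\Vert\le1$. The constraint will keep the residual from concentrating on a few points. Put
\[
F=YR,\qquad Z=P-F,\qquad G_0=Y(I-RR^\top)Y^\top\succeq0,\qquad V_0=ZR^\top-\tfrac12Y(I-RR^\top).
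\]
Direct expansion gives
\begin{equation}\label{eq:H}
H=G_0-FZ^\top-ZF^\top-ZZ^\top,\qquad YV_0^\top+V_0Y^\top=-H-ZZ^\top .
\end{equation}
With $(\cdot)_+$ denoting the positive part of a symmetric matrix, set
\[
\zeta=\nf{ZZ^\top},\qquad a=\nf{(\sigma_rI-F^\top F)_+},\qquad b=\sqrt2\nf{FZ^\top},\qquad\tau=(\sigma_{r+1}^2+\sigma_{r+2}^2)^{1/2}.
\]

\begin{lem}[Alignment]\label{lem:align}
We have
\begin{gather}
a^2+b^2+\tau^2+\zeta^2\le d^2,\qquad2\sigma_r\nf{Z}^2\le2a\zeta+b^2,\label{eq:budget}\\
[ZZ^\top]\le\sqrt6\,d,\qquad\nf{YV_0^\top}\le d,\qquad\Vert V_0\Vert_4^4\le48\chi d^2 .\label{eq:size}
\end{gather}
\end{lem}
\begin{proof}
By optimality, $R$ maximizes $\ip{Y^\top Z,\cdot}$ over the unit ball of the operator norm. Let $Y^\top Z=\sum_k\gamma_kx_kx_k'^\top$ be a singular value decomposition with all $\gamma_k>0$. Then $x_k^\top Rx'_k=1$, so $Rx'_k=x_k$ and $R^\top x_k=x'_k$. It follows that $\Lambda=F^\top Z$ is symmetric positive semi-definite, and that $G_0Z=0$. Now \eqref{eq:H} gives
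\begin{equation}\label{eq:Hn}
\nf{H}^2=\nf{G_0}^2+b^2+\zeta^2+2\nf{\Lambda}^2+4\ip{\Lambda,Z^\top Z}.
\end{equation}
Since $G_0=YY^\top-FF^\top$ and $F$ has $r$ columns, the Hoffman--Wielandt inequality gives
\[
\nf{G_0}^2\geq\sum_{k\le r}\big(\sigma_k-\lambda_k(F^\top F)\big)^2+\tau^2\geq a^2+\tau^2 .
\]
This proves the first part of \eqref{eq:budget}. The second follows from $\sigma_r\nf{Z}^2=\ip{\sigma_rI-F^\top F,Z^\top Z}+b^2/2$.

Next, $\nf{PZ^\top}^2=b^2/2+2\ip{\Lambda,Z^\top Z}+\zeta^2\le\nf{H}^2$ by \eqref{eq:Hn}. The diagonal of \eqref{eq:H} reads $(G_0)_{ii}+|z_i|^2=h_i+2\ip{p_i,z_i}$. The vector $Pz_i$ lies in the range of $\Pi$, so its $i$-th entry satisfies $|\ip{p_i,z_i}|\le\sqrt{\pi_i}\,|Pz_i|$. With \eqref{eq:B}, this yields
\[
\Big(\sum_i\big((G_0)_{ii}+|z_i|^2\big)^2/\pi_i\Big)^{1/2}\le\sqrt n\,|h|+2\nf{H}\le\sqrt6\,d .
\]
This bounds $[ZZ^\top]$. It also bounds $\Vert V_0\Vert_4$, because row $i$ of $V_0$ has squared norm at most $2((G_0)_{ii}+|z_i|^2)$. Finally, $\nf{YV_0^\top}\le b/\sqrt2+\nf{G_0}/2\le d$.
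\end{proof}

For the analysis, take $q=3$ if $\sigma_r\le2d$, and $q=2$ otherwise. Define $\Gamma_{ij}=\Theta_{ij}|z_j\otimes w_i-z_i\otimes w_j|^2$ and $\Upsilon=\Theta\odot ZZ^\top$. Expanding the square gives
\begin{equation}\label{eq:Gam}
\Gamma_{ij}=|z_j|^2w_i^\top O_jw_i+|z_i|^2w_j^\top O_iw_j-2\ip{w_i,w_j}\Upsilon_{ij}.
\end{equation}

\begin{lem}[Margin for Complete Data]\label{lem:margin}
For this $q$ we have $[WW^\top]\le11d$ and
\[
\Psi:=-\ip{B,\Upsilon}+\frac12\sum_{i,j}\Gamma_{ij}\le\Big(q-1-\frac1{40}\Big)d^2 .
\]
\end{lem}
\begin{proof}
In both cases $\nf{W}^2\le2d+\sqrt2\tau\le4d$. Let $w'_i$ be the rows of $\Pi W$. Then $|w'_i|^2\le\pi_i\nf{W}^2$, so $\sum_i|w'_i|^4/\pi_i\le\nf{W}^4$. Since $|w_i|^2\le2|w'_i|^2+2M_{ii}$, we get $[WW^\top]\le2\nf{W}^2+2[M]\le11d$.

The matrix with entries $\ip{\hat w_i,\hat w_j}^2-1/q$ is the Gram matrix of the matrices $\hat w_i\hat w_i^\top-I/q$. Its inner product with the positive semi-definite matrix $(\ip{z_i,z_j}^2)_{i,j}$ is therefore nonnegative. Hence
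\[
\nf{\Upsilon}^2\le\sum_{i,j}\Theta_{ij}\ip{z_i,z_j}^2\le(1-1/q)\zeta^2 .
\]
By \eqref{eq:Gam},
\[
\Psi\le\big(d+\nf{WW^\top}\big)\nf{\Upsilon}+\nf{Z}^2\max_j\Tr(O_jW^\top W).
\]

Suppose that $q=2$. Then \eqref{eq:budget} gives $\zeta\le\nf{Z}^2\le d^2/(2\sigma_r)\le d/4$. Both $\nf{WW^\top}$ and the trace are at most $\tau\le d$. Thus $\Psi\le3d^2/4$.

Suppose that $q=3$. The trace is at most $\sigma_r+\sigma_{r+1}$, and $\nf{WW^\top}\le\sigma_r-\sigma_{r+1}+\sqrt2\tau$. Using $\zeta\le\nf{Z}^2$ and then \eqref{eq:budget}, we obtain
\begin{align*}
\Psi&\le\sqrt{2/3}\,d^2+2\sigma_r\nf{Z}^2+\tfrac2{\sqrt3}\tau\zeta\\
&\le\sqrt{2/3}\,d^2+b^2+2\zeta\big(a+\tau/\sqrt3\big)\\
&\le\sqrt{2/3}\,d^2+b^2+\tfrac4{\sqrt3}\zeta\sqrt{a^2+\tau^2}\ \le\ \Big(\sqrt{2/3}+\tfrac2{\sqrt3}\Big)d^2 .
\end{align*}
The last constant is less than $1.972$.
\end{proof}

\begin{lem}[Descent Alternative]\label{lem:alt}
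There is an absolute constant $0<\eps_0\le1/42$ with the following property. If $\Omega$ is $\eps_0$-regular and $\eta\le\eps_0d$, then
\[
\ip{\nabla f(Y),V_0}\le-d^2/100\qquad\text{or}\qquad\ip{Q_q,ZZ^\top}\le-d^2/50 .
\]
\end{lem}
\begin{proof}
By \eqref{eq:H}, $\cL_{V_0}=-B+\frac12D(Z)$. So $\ip{\nabla f(Y),V_0}=-2\ip{E,B}_\Omega+\ip{E,D(Z)}_\Omega$. Sum \eqref{eq:Q} over the columns of $Z$ and add $q-1$ times this identity. The terms containing $D(Z)$ cancel, leaving
\begin{equation}\label{eq:cert}
(q-1)\ip{\nabla f(Y),V_0}+\ip{Q_q,ZZ^\top}=-2(q-1)\ip{E,B}_\Omega-2\ip{E,\Upsilon}_\Omega+\frac1p\sum_{i,j}\omega_{ij}\Gamma_{ij}.
\end{equation}
We claim that the right side is within $C\eps_0d^2$ of $-2(q-1)d^2+2\Psi$.

Lemma~\ref{lem:err} and \eqref{eq:size} give $\no{B}\le2d$ and $\no{\Upsilon}\le\no{ZZ^\top}\le Cd$. Replacing $E$ by $B$ therefore costs at most $C\eta d\le C\eps_0d^2$.

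Next write $\Upsilon=ZZ^\top-G$, where $G_{ij}=\ip{\hat w_i,\hat w_j}^2\ip{z_i,z_j}$. Then $G\succeq0$ and $[G]\le[ZZ^\top]$. By Lemma~\ref{lem:err}, each of $\cE(B,B)$, $\cE(B,\Upsilon)$ and $\cE(WW^\top,\Upsilon)$ is at most $C\eps_0d^2$ in absolute value. For the first two terms of \eqref{eq:Gam}, apply \eqref{eq:mix} with $x_i=w_iw_i^\top$ and $x'_j=|z_j|^2O_j$. Each has sampling error at most $\sqrt2\eps_0^2[WW^\top][ZZ^\top]\le C\eps_0d^2$. This proves the claim.

By Lemma~\ref{lem:margin}, the quantity \eqref{eq:cert} is at most $-d^2/20+C\eps_0d^2$, which is at most $-d^2/25$ for small $\eps_0$. The alternative follows because $q-1\in\{1,2\}$.
\end{proof}

\section{Proof of Global Convergence}\label{app:conv}

From now on $\Omega$ is $\eps_0$-regular. Under \eqref{eq:hyp}, this has probability at least $1-n^{-\beta}$ by Lemma~\ref{lem:reg}. Lemma~\ref{lem:err} and \eqref{eq:deg} give, for all $Y$ and $V$,
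\begin{equation}\label{eq:basic}
d/2-\eta\le\sqrt{f(Y)}\le2d+\eta,\qquad\no{\cK_V}^2\le8\Vert V\Vert_4^4 .
\end{equation}

\begin{lem}[Gradient Step]\label{lem:gs}
Suppose that $Y$ is in normal position, $\eta\le d$ and $\ip{\nabla f(Y),V_0}\le-d^2/100$. Then $\min_tf(Y+tV_{\rm g})\le f(Y)-cd^2/\chi$.
\end{lem}
\begin{proof}
Splitting $Yv$ into $\Pi Yv$ and $(I-\Pi)Yv$ gives $\ip{y_j,v}^2\le2\pi_j|Yv|^2+2M_{jj}|v|^2$ for every $v$. Hence
\[
(\cL_V)_{ij}^2\le\frac{C\chi}n\big(|Yv_i|^2+|Yv_j|^2\big)+C(M_{ii}+M_{jj})\big(|v_i|^2+|v_j|^2\big).
\]
Sum over $\Omega$, using \eqref{eq:deg}, the Cauchy--Schwarz inequality and $n\sum_iM_{ii}^2\le4\chi d^2$. This gives $\no{\cL_V}^2\le C\chi\nf{YV^\top}^2+C\sqrt\chi\,d\Vert V\Vert_4^2$. By \eqref{eq:exp} and \eqref{eq:basic}, for $0\le t\le1$,
\begin{equation}\label{eq:maj}
f(Y+tV)\le f(Y)+t\ip{\nabla f(Y),V}+Ct^2\Big(\chi\nf{YV^\top}^2+\sqrt\chi\,d\Vert V\Vert_4^2+\Vert V\Vert_4^4\Big).
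\end{equation}
By \eqref{eq:size}, the objective in \eqref{eq:grad} is at most $-cd^2/\chi$ at $V=V_0/(200\chi)$. So $\lambda=-\ip{\nabla f(Y),V_{\rm g}}$ satisfies
\[
\lambda\geq cd^2/\chi+\chi\nf{YV_{\rm g}^\top}^2+\chi^2\Vert V_{\rm g}\Vert_4^4 .
\]
Since $2\sqrt\chi\,d\Vert V\Vert_4^2\le d^2/\chi+\chi^2\Vert V\Vert_4^4$, inequality \eqref{eq:maj} gives $f(Y+tV_{\rm g})\le f(Y)-t\lambda+Ct^2\lambda$. Take $t$ to be a small absolute constant.
\end{proof}

\begin{lem}[Filter]\label{lem:filter}
Let $Q\neq0$ be symmetric with absolute row sums $\rho_i$, and let $0<\delta\le1$. Suppose that some $\Phi^\star\succeq0$ satisfies $|\diag\Phi^\star|\le1$ and $\ip{Q,\Phi^\star}\le-\delta|\rho|$. With probability at least $1/2$, the output of $\texttt{filter}(Q,\delta)$ contains a vector $\phi\neq0$ with
\[
\phi^\top Q\phi\le-\frac{\delta|\rho|}{16\sqrt{\ell K}}\Big(\sum_i\phi_i^4\Big)^{1/2}.
\]
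\end{lem}
\begin{proof}
We may assume that $|\rho|=1$. Since $|\phi^\top Q\phi|\le\sum_i\rho_i\phi_i^2$, the matrix $A$ of every round has its spectrum in $[0,2]$. For $\Phi\succeq0$, setting the rows and columns in a set $\mathcal J$ to zero changes $\ip{Q,\Phi}$ by at most
\begin{equation}\label{eq:del}
2\sum_{i\in\mathcal J}\sum_j|Q_{ij}|\sqrt{\Phi_{ii}\Phi_{jj}}\le2\Big(\sum_{i\in\mathcal J}\rho_i\Phi_{ii}\Big)^{1/2}\Big(\sum_j\rho_j\Phi_{jj}\Big)^{1/2}.
\end{equation}
The indices removed in one round have $\sum\rho_i^2\le1/K$. So all removed indices together have $\sum\rho_i^2\le\delta^4/256$. By \eqref{eq:del}, their removal changes $\ip{Q,\Phi^\star}$ by at most $\delta/2$. Since $\sum_i\rho_i\Phi^\star_{ii}\le1$, we conclude that $\lambda_{\max}(A)\geq1+\delta/2$ at all times, including after the last removal.

In each round, consider the columns of $A^t$ and an orthonormal eigenbasis of $A$. Each of these at most $2n$ vectors $x$ satisfies $\frac12\ell|x|^2\le|G^\top x|^2\le2\ell|x|^2$, except with probability at most $2e^{-\ell/16}$. With probability at least $1/2$, these bounds hold in all $J$ rounds. We work on this event.

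The squared norm of the projection of $\Xi$ onto the eigenspaces with eigenvalue at most $1+\delta/4$ is then at most
\[
4n\Big(\frac{1+\delta/4}{1+\delta/2}\Big)^{2t}\le4ne^{-\delta t/3}\le\frac\delta{16}.
\]
So the matrix $\Phi_{ij}=\ip{\xi_i,\xi_j}/\sqrt{\rho_i\rho_j}$, extended by zero, satisfies $\ip{Q,\Phi}=\ip{I-A,\Xi\Xi^\top}\le-\delta/8$.

Let $\alpha$ be the sum of $|\xi_i|^2$ over the indices removed in a round. We claim that $\alpha\le\delta^2/2^{10}$ in some round. Let $A'$ be the principal submatrix on the surviving indices. Jensen's inequality, applied to the eigenvectors of $A'$, shows that $\Tr(A'^{\,2t})$ is at most the sum of $(A^{2t})_{ii}$ over these indices. Since $|\xi_i|^2\le4(A^{2t})_{ii}/\Tr(A^{2t})$, we get
\[
\Tr(A'^{\,2t})\le(1-\alpha/4)\Tr(A^{2t}).
\]
If the claim failed, the final trace would be at most $n4^te^{-J\delta^2/2^{12}}\le n4^te^{-2t}<1$. This contradicts the lower bound on the largest eigenvalue.

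Take a round as in the claim, and let $\phi^1,\dots,\phi^\ell$ be the recorded vectors. By \eqref{eq:del}, $\sum_k(\phi^k)^\top Q\phi^k\le-\delta/8+2\sqrt\alpha\le-\delta/16$. The surviving rows satisfy $\sum_i|\xi_i|^4/\rho_i^2\le K$, so $\sum_k(\sum_i(\phi_i^k)^4)^{1/2}\le\sqrt{\ell K}$. One of the nonzero $\phi^k$ therefore satisfies the stated bound.
\end{proof}

\begin{lem}[One Call of \texttt{descend}]\label{lem:desc}
For a small enough absolute constant $c_1$, the output $Y^+$ of \texttt{descend} satisfies
\[
\E f(Y^+)\le(1-\gamma)f(Y)+\gamma C_0^2\eta^2,\qquad\text{where}\quad\gamma=\frac c{\chi^{10}\log^2n},\quad C_0=1+\frac2{\eps_0}.
\]
\end{lem}
\begin{proof}
We always have $f(Y^+)\le f(Y)$, so we may assume that $f(Y)>C_0^2\eta^2$. Then \eqref{eq:basic} gives $\eta<\eps_0d$ and $f(Y)\le9d^2$. Thus Lemma~\ref{lem:alt} applies. In its first case, Lemma~\ref{lem:gs} gives the result.

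In the second case, let $\rho_i$ be the absolute row sums of $Q_q$. By \eqref{eq:Q}, $\rho_i\le Cp^{-1}\sum_j\omega_{ij}(|E_{ij}|+|w_i|^2+|w_j|^2)$. Using \eqref{eq:deg}, Lemma~\ref{lem:margin} and \eqref{eq:size}, we get
\[
|\rho|^2\le Cn\big(f(Y)+\Vert W\Vert_4^4\big)\le C\chi nd^2,\qquad|\diag(ZZ^\top)|^2\le12\chi d^2/n .
\]
So Lemma~\ref{lem:filter} applies with $\Phi^\star=ZZ^\top/|\diag(ZZ^\top)|$ and $\delta=c_1/\chi$, once $c_1$ is small. Also $d^2/50\le|\rho|\,|\diag(ZZ^\top)|$, which gives $|\rho|^2\geq cnd^2/\chi$.

Let $\phi$ be the vector that Lemma~\ref{lem:filter} provides with probability at least $1/2$. Apply Lemma~\ref{lem:hess} to $t\phi$ and use \eqref{eq:basic}. The best line search does at least as well as the average over $g$ and the two signs, so
\[
f(Y^+)-f(Y)\le\frac1q\min_t\Big(t^2\phi^\top Q_q\phi+24t^4n\sum_i\phi_i^4\Big)\le-\frac{c\,\delta^2|\rho|^2}{n\ell K}\le-\frac{cd^2}{\chi^{10}\log^2n}.\qedhere
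\]
\end{proof}

\begin{lem}[Trimming]\label{lem:trim}
Fix $Y$. Let $S$ be the set chosen at $Y$ by Step 1 of Algorithm~\ref{alg:main}, or a set attaining the minimum in $F_s(Y)$. Define $\tilde D$ as in Step 2. Then
\[
\eta\le17\sqrt{\chi s/(np)}\;d+2\no{N}.
\]
\end{lem}
\begin{proof}
Put $\hat E=\hat D-D(Y)$. We first show that
\begin{equation}\label{eq:charge}
\no{\cP_{S^\star\setminus S}\hat E}^2\le2\no{\cP_{S\setminus S^\star}\hat E}^2 .
\end{equation}
For a minimizing $S$, this follows by comparison with $S^\star$. For the greedy $S$, each pair in $S^\star\setminus S$ was rejected because one of its points already lay in $2s$ pairs of $S$. Charge the pair to that point. The residuals of those $2s$ pairs are at least as large, and at least $s$ of the pairs are outside $S^\star$. Each point receives at most $s$ charges, and each pair of $S\setminus S^\star$ meets two points. This proves \eqref{eq:charge}.

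On $\Omega\setminus S^\star$ we have $\hat E=2B+N$. The matrix $\tilde D-D$ equals $-2B$ on $S$, equals $\hat E-2B$ on $S^\star\setminus S$, and equals $N$ on the rest of $\Omega$. By \eqref{eq:charge},
\[
2\eta\le(1+\sqrt2)\big(2\no{\cP_{S\cup S^\star}B}+\no{N}\big).
\]
The set $S\cup S^\star$ has degree at most $3s$, so the second bound of Theorem~\ref{thm:rip} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $d_l=\frac12\nf{D(Y_l)-D}$, and condition on $Y_l$. The function $f$ and the number $\eta$ stay fixed during Step 3. For $C_1$ large enough, repeated use of Lemma~\ref{lem:desc} gives $\E f(Y_{l+1})\le2^{-8}f(Y_l)+C_0^2\eta^2$. By \eqref{eq:basic} and Jensen's inequality,
\[
\E d_{l+1}\le2\Big(\frac{2d_l+\eta}{16}+C_0\eta+\eta\Big)\le\frac{d_l}4+C\eta .
\]
If the constant $c$ in \eqref{eq:hyp} is small, Lemma~\ref{lem:trim} turns this into $\E d_{l+1}\le d_l/2+C\no{N}$. Induction gives the main estimate, and \eqref{eq:B} gives the bound on $X_l-X$. If $N=0$, Markov's inequality gives $\mathbb P(d_l>(2/3)^ld_0)\le(3/4)^l$. The Borel--Cantelli lemma then gives the almost sure rate.\qed

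\subsection{Proof of Theorem~\ref{thm:land}}
Let $Y$ be a local minimizer of $F_s$, which we may put in normal position. Let $S$ attain the minimum in $F_s(Y)$, and define $\tilde D$ and $f$ as in Step 2 of Algorithm~\ref{alg:main}. Then $2pf\geq F_s$ everywhere, with equality at $Y$. So $Y$ is also a local minimizer of $f$. Hence $\nabla f(Y)=0$, and Lemma~\ref{lem:hess} with small $\phi$ gives $Q_q\succeq0$.

If $d>0$, both cases of Lemma~\ref{lem:alt} fail, so $\eta>\eps_0d$. In any case $d\le\eta/\eps_0$. If $c$ in \eqref{eq:hyp} is small, Lemma~\ref{lem:trim} now gives $d\le d/2+C\no{N}$, which proves the theorem.\qed

\end{document}
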